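# The Phase Transition of Kronecker Product Expansions at Fixed Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which terms in the Kronecker product expansion of a $pq\times pq$ covariance matrix can be learned from a fixed number $n$ of Gaussian observations as $p,q\to\infty$. We introduce non-backtracking Kronecker PCA, a polynomial time spectral method. It consistently estimates every Kronecker singular value above $\sigma_1/\sqrt{n-1}$, where $\sigma_1$ is the largest one, and it yields estimates correlated with the corresponding factors. No low rank, sparsity or incoherence is assumed. The ratio of the largest to the average eigenvalue must be controlled, and the threshold does not depend on $p/q$. If the row and column covariances are known, the threshold improves to $\sigma_1/\sqrt n$. We prove that this value is exact: below it there are covariances whose second Kronecker term no procedure can reliably detect or estimate. The number of observations needed to find a Kronecker term is thus determined exactly when the row and column covariances are known, and to within one observation otherwise.

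**Index Terms:** Structured covariance estimation, Kronecker product decompositions, separation rank, non-backtracking operators, phase transitions.

## I. Introduction

Spatio-temporal measurements often consist of a few large matrices. Their covariance has far more entries than the data, so it can only be estimated by exploiting structure. A flexible source of structure is the Kronecker product expansion of Van Loan and Pitsianis [2]. Every $pq\times pq$ covariance can be written as
$$\Sigma_0=\sum_{\gamma\ge1}\sigma_\gamma\,A_\gamma\otimes B_\gamma,\qquad \sigma_1\ge\sigma_2\ge\dots\ge0, \tag{1}$$
with orthonormal families of $p\times p$ matrices $A_\gamma$ and $q\times q$ matrices $B_\gamma$. The sequence $(\sigma_\gamma)$ is the *Kronecker spectrum*, and the number of its nonzero terms is the *separation rank*.

Tsiligkaridis and Hero [1] proposed estimating (1) by thresholding the singular values of a permuted sample covariance matrix (SCM). Their estimator, permuted rank-penalized least squares (PRLS), has squared Frobenius error of order $r(p^2+q^2+\log\max(p,q,n))/n$ at separation rank $r$, for large $n$. Robust, functional and dimension-free versions were developed in [3], [4], [5]. The single term model is analyzed in [6], and tests of that model are given in [7], [8]. The bounds in [1], [3], [4], [5] give vanishing relative error only as $n\to\infty$. They do not determine which terms are identifiable from a given number of observations, and [1] left open how to select the separation rank and the amount of shrinkage.

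The main contribution of this paper is a solution to the identifiability problem at fixed $n$. Our only structural assumption is that $\Sigma_0\neq 0$ satisfies
$$\|\Sigma_0\|_2\le\kappa\,\frac{\operatorname{tr}\Sigma_0}{pq}. \tag{2}$$
A term of relative strength $\theta=\sigma_\gamma/\sigma_1$ undergoes a phase transition at
$$n\theta^2=1.$$
If $n\theta^2>1$ and the row and column covariances are known, then $\sigma_\gamma$ can be estimated with vanishing relative error (Theorem 1). If $\sigma_\gamma$ is also isolated, every fixed linear functional of $A_\gamma$ and $B_\gamma$ can be estimated consistently (Theorem 2). With no prior knowledge, one extra observation gives the same conclusions. If $n\theta^2<1$, the term is in general undetectable, whatever the dimensions and the computing power (Theorem 3). To our knowledge, this is the first sharp threshold for Kronecker expansions and the first consistent estimator of the terms beyond the leading one at fixed $n$.

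The transition is an analogue of the one for ordinary PCA [9], [10]. That theory does not apply here, because the permuted SCM has $p^2q^2$ strongly dependent entries built from only $npq$ variables. We instead view it as a noncommutative graph of degree $n$, for which $n\theta^2=1$ is the Kesten–Stigum condition. Non-backtracking operators reach this condition for the stochastic block model [11], [12], where it is optimal for two communities [13]. They have also been used for completion of long matrices [14]. The closest random matrix results concern sums of Kronecker squares of Haar unitaries [15], [16], of matrices with i.i.d. Gaussian entries [17], and of a growing number of matrices with independent entries [18]. Here the entries have a general unknown covariance, and we locate all outlying eigenvalues.

Several proof ideas are borrowed. We count pairings by their long parallel stretches as in [19], and bound graph sums by products of operator norms as in [20]. The determinant argument for outliers follows [21]. Our correction for known row and column covariances is a form of the Wick product of free probability (see [22]). The lower bound combines the second moment method of [23] with loop equations [24].

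Section II fixes notation and Section III defines the estimator. Section IV states the consistency results and the matching lower bound. All theorems are proved in the Appendices.

## II. Notation

We observe independent vectors $z_t\sim N(0,\Sigma_0)$, $1\le t\le n$, and reshape them into $p\times q$ matrices with $[X_t]_{ij}=[z_t]_{(i-1)q+j}$. Throughout, $p,q\ge2$, $m=\min(p,q)$, and $X$ is a generic observation. We identify $\Sigma_0$ with the four-index tensor $\mathbb E[X_{ij}X_{i'j'}]$. The row and column covariances $\mathbb E XX^T$ and $\mathbb E X^TX$ are called the *marginals*.

The permuted covariance and permuted SCM of [1] are, up to the ordering of coordinates,
$$R_0=\mathbb E[X\otimes X],\qquad \hat R_n=\frac1n\sum_tX_t\otimes X_t.$$
The $\sigma_\gamma$ are the singular values of $R_0$.

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\langle U,V\rangle=\operatorname{tr}U^TV$ and $\cos(U,V)=\langle U,V\rangle/(\|U\|_F\|V\|_F)$, with $\cos(0,V)=0$. Let $\mathcal H$ be the space of block diagonal matrices $\operatorname{diag}(U,V)$ with $U\in\mathbb R^{p\times p}$ and $V\in\mathbb R^{q\times q}$. Set
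$$W_t=\begin{bmatrix}0&X_t\\X_t^T&0\end{bmatrix},\qquad M=\mathbb EW_t^2,\qquad \Pi=\operatorname{diag}(I_p,-I_q).$$
The diagonal blocks of $M$ are the marginals.

Unless stated otherwise, $C$ is an absolute constant that may change between occurrences. The *fixed sample regime* means that $n$ and $\kappa$ are fixed, (2) holds, $m\to\infty$, and $\log(pq)=m^{o(1)}$.

## III. Non-backtracking Kronecker PCA

At fixed $n$ the permuted SCM is not close to $R_0$. The matrix $\hat R_n-R_0$ has rank at most $m^2$ and expected squared Frobenius norm at least $(\operatorname{tr}\Sigma_0)^2/n$. Since $\sigma_1^2\le\|\Sigma_0\|_2\operatorname{tr}\Sigma_0$, it follows that
$$\mathbb E\|\hat R_n-R_0\|_2^2\ \ge\ \frac{\sigma_1^2}{\kappa n}\cdot\frac{\max(p,q)}{\min(p,q)}.$$

Powers of $\hat R_n\hat R_n^T$ are averages of Kronecker squares of products $X_{t_1}X_{t_2}^TX_{t_3}\cdots$. Their main bias arises when two consecutive labels agree, since the two factors then contribute a marginal. We either exclude such products or subtract the marginal. Each choice gives a space $\mathcal K$, operators $\mathcal B$ and $\mathcal J$ on $\mathcal K$, an isometry $\iota:\mathcal H\to\mathcal K$, and an effective sample size $\nu$.

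*Version I (marginals unknown).* Let $\nu=n-1$, $\mathcal K=\mathcal H^n$, and
$$(\mathcal Jx)_t=\frac1{n-1}\sum_{s\ne t}x_s,\qquad (\mathcal Bx)_t=W_t\,(\mathcal Jx)_t\,W_t,\qquad \iota H=n^{-1/2}(H,\dots,H).$$

*Version II (marginals known).* Let $\nu=n$. With matrix units $E_{st}$, $0\le s,t\le n$, define
$$T_t=E_{00}\otimes W_t-E_{0t}\otimes M+E_{t0}\otimes I,$$
$$G=\operatorname{diag}(I,-M,\dots,-M),\qquad \tilde\Pi=\operatorname{diag}(\Pi,-\Pi,\dots,-\Pi).$$
Note that $GT_t$ is symmetric and that $T_t$ anticommutes with $\tilde\Pi$. Let $\mathcal K$ be the space of matrices commuting with $\tilde\Pi$, and set
$$\mathcal Jx=GxG,\qquad \mathcal Bx=\frac1n\sum_{t=1}^nT_t\,x\,T_t^T,\qquad \iota H=E_{00}\otimes H.$$

In both versions $\mathcal J$ and $\mathcal J\mathcal B$ are self-adjoint, and $\mathcal J\iota=\iota$. Also, $\mathcal B$ anticommutes with left multiplication by $\Pi$ (Version I) or $\tilde\Pi$ (Version II). Its nonzero eigenvalues therefore come in pairs $\pm z$.

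The estimated Kronecker spectrum $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ lists the modulus of each pair, followed by zeros. Suppose that $\hat\sigma_\gamma$ is itself a simple eigenvalue of $\mathcal B$, with a real eigenvector $x$ satisfying $\langle x,\mathcal Jx\rangle=2$. The factor estimates are then defined, up to a common sign, by
$$\operatorname{diag}(\hat A_\gamma,\hat B_\gamma)=\iota^Tx.$$
Otherwise they are set to zero. Since $\dim\mathcal K\le(n+1)^2(p+q)^2$, these are eigenvalue computations of polynomial size.

## IV. High Dimensional Consistency and Optimality

The results of the next two subsections hold for both versions. We assume $\nu\ge2$ and define the threshold
$$\rho=\sigma_1/\sqrt\nu.$$

### A. Kronecker Spectrum and Separation Rank

The first theorem shows that the eigenvalues of $\mathcal B$ reproduce the Kronecker spectrum above $\rho$, without asymptotic bias and without spurious outliers.

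**Theorem 1** (Consistency of the Kronecker Spectrum). *There is an absolute constant $C_0$ with the following property. Let $\Sigma_0$ satisfy (2), let $0<\epsilon\le1/4$, and suppose that*
$$m\ge\big(\kappa n\log(pq)/\epsilon\big)^{C_0}.$$
*Then, with probability at least $1-m^{-1/200}$,*
$$\big|\max(\hat\sigma_\gamma,\rho)-\max(\sigma_\gamma,\rho)\big|\le\epsilon\rho\qquad\text{for all }\gamma.$$

*Proof:* See Appendix D.

Taking $\epsilon=1/\log m$ gives a rank selection rule that involves no unknown quantity:
$$\hat r=\#\big\{\gamma:\ \hat\sigma_\gamma>(1+3/\log m)\,\hat\sigma_1/\sqrt\nu\big\}.$$

**Corollary 1.** *Fix $\delta>0$. In the fixed sample regime, with probability tending to one,*
$$\#\{\gamma:\sigma_\gamma\ge(1+\delta)\rho\}\le\hat r\le\#\{\gamma:\sigma_\gamma>\rho\}.$$
*In particular, $\hat r$ equals the separation rank if all nonzero $\sigma_\gamma$ are at least $(1+\delta)\rho$.*

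*Proof:* Theorem 1 gives $|\hat\sigma_1/\sigma_1-1|\le\epsilon$. Hence the cutoff defining $\hat r$ lies between $(1+\epsilon)\rho$ and $(1+5\epsilon)\rho$. Apply Theorem 1 to each $\gamma$. ∎

### B. Kronecker Factors

**Theorem 2** (Recovery of the Factors). *In the fixed sample regime, suppose that $\rho^2/\sigma_\gamma^2\to\xi<1$ and that $\min_{\gamma'\ne\gamma}|\sigma_\gamma-\sigma_{\gamma'}|/\sigma_1$ is bounded away from zero. For a suitable choice of the common sign, the following are true.*

1. *For all deterministic sequences $U,V$ of unit Frobenius norm,*
$$\langle\hat A_\gamma-A_\gamma,U\rangle\to0\quad\text{and}\quad\langle\hat B_\gamma-B_\gamma,V\rangle\to0\quad\text{in probability}.$$

2. *If $p/q\to\alpha\in[0,\infty)$, then*
$$\liminf\ \mathbb E\cos^2(\hat A_\gamma,A_\gamma)\ \ge\ \Big(1+\kappa^2\,\frac{\alpha\xi+\xi^2}{1-\xi^2}\Big)^{-1}. \tag{3}$$
*If both marginals are multiples of the identity, $\kappa$ can be replaced by 1 in (3). The same statements hold for $\hat B_\gamma$ with $q/p$ in place of $p/q$.*

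*Proof:* See Appendix E.

With $\kappa$ replaced by 1, the right side of (3) is $(1-\xi^2)/(1+\alpha\xi)$. This has the form of the classical overlap for a rank one matrix in independent noise [10].

Part 1 also determines the amount of shrinkage. The multiple of $\hat A_\gamma\otimes\hat B_\gamma$ closest to $\sigma_\gamma A_\gamma\otimes B_\gamma$ has coefficient
$$(1+o_P(1))\,\frac{\hat\sigma_\gamma}{\|\hat A_\gamma\|_F^2\|\hat B_\gamma\|_F^2},$$
and this ratio can be computed from the data.

### C. Optimality of the Threshold

Let $h=\lfloor p/2\rfloor$ and $A=O\operatorname{diag}(I_h,-I_h)O^T$, where $O$ is Haar distributed on the orthogonal group. If $p$ is odd, append a zero row and column. Construct $B$ independently in the same way in dimension $q$. For $0<\theta<1$, consider
$$\Sigma_0=I_p\otimes I_q+\theta\,A\otimes B. \tag{4}$$
This covariance has the same marginals as the identity and satisfies (2) with $\kappa=2$. It has separation rank two, and $\sigma_2/\sigma_1\to\theta$ as $m\to\infty$.

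Let $\mathbb P_1$ be the joint law of $A$, $B$ and the sample under (4). Let $\mathbb P_0$ be the law of the sample when $\Sigma_0=I$.

**Theorem 3** (Impossibility Below the Threshold). *If $n\theta^2<1$, there is a constant $K=K(n,\theta)$ such that the following hold for all $p,q\ge2$.*

1. *Every event $\mathcal E$ determined by the sample satisfies $\mathbb P_1(\mathcal E)\le K\sqrt{\mathbb P_0(\mathcal E)}$.*
2. *All estimators $\hat A,\hat B$ satisfy $\mathbb E_1\cos^2(\hat A,A)\le K/p$ and $\mathbb E_1\cos^2(\hat B,B)\le K/q$.*

*Proof:* See Appendix F.

By part 1, an estimator of $\sigma_2/\sigma_1$ or of the separation rank that is consistent at the identity has the same limit under (4), where that limit is wrong. Combining the two directions gives the sample complexity.

**Corollary 2.** *Fix $\kappa\ge2$ and $\theta\in(0,1)$ with $\theta^{-2}$ not an integer. Consider testing $\sigma_2=0$ against $\sigma_2\ge\theta\sigma_1$ in the fixed sample regime. Let $n^*$ be the least $n$ for which both worst case error probabilities can tend to zero. If the marginals are given, then*
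$$n^*=\lceil\theta^{-2}\rceil.$$
*If they are not given, then $n^*$ is $\lceil\theta^{-2}\rceil$ or $\lceil\theta^{-2}\rceil+1$.*

*Proof:* If $\nu\theta^2>1$, reject when $\hat r\ge2$ and use Corollary 1. If $n\theta^2<1$, apply Theorem 3 with a strength strictly between $\theta$ and $n^{-1/2}$. ∎

## V. Conclusion

A fixed number of large matrix observations determines the Kronecker spectrum down to a sharp threshold. With known marginals the threshold is $\sigma_1/\sqrt n$, and a polynomial time method attains it. The same method selects the separation rank and estimates the factors and their shrinkage.

Several questions remain. With unknown marginals we have not located the threshold within the interval $[\sigma_1/\sqrt n,\ \sigma_1/\sqrt{n-1}]$, and the critical case $n\theta^2=1$ is not covered. The lower bound concerns the worst case over (2), so particular covariances may allow more. The exponent $C_0$ produced by the proof is large, and we make no claim about performance in moderate dimensions. Extensions to non-Gaussian data would also be of interest.

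## Appendix A: Lemma 1

In Appendices A–E we normalize $\sigma_1=1$, so that $\rho=\nu^{-1/2}$. Rescaling the data multiplies $\sigma_\gamma$ and $\hat\sigma_\gamma$ by the same number and leaves the factor estimates unchanged. In Version II this follows by conjugating $T_t$ with $\operatorname{diag}(I,cI,\dots,cI)$ for a suitable $c$.

Let $r=\#\{\gamma:\sigma_\gamma>\rho\}$. Let $\Sigma_{\rm top}$ be the sum of the first $r$ terms of (1), and let $\Sigma_{\rm tail}=\Sigma_0-\Sigma_{\rm top}$. Define $Q_0=I_p$, and set $Q_k=\mathbb EX^TQ_{k-1}X$ for odd $k$ and $Q_k=\mathbb EXQ_{k-1}X^T$ for even $k\geq 2$.

A *flattening* of a tensor is the matrix obtained by splitting its indices into two groups. Its norm always means its spectral norm. For a tensor with indices $(i,j,i',j')$, we call the split $(ii'|jj')$ *parallel* and the split $(ij'|i'j)$ *twisted*. The split $(ij|i'j')$ and the splits of one index against three are called *short*.

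**Lemma 1** (Norms of the Covariance Tensor).

1. *Both $\Sigma_0$ and $\Sigma_{\rm tail}$ have Frobenius norm at most $\kappa$, and $1\le r\le\kappa^2n$.*
2. *The parallel and twisted flattenings of $\Sigma_0$ have norm at most 1. The parallel flattening of $\Sigma_{\rm tail}$ has norm at most $\rho$.*
3. *The short flattenings of $\Sigma_0$ and $\Sigma_{\rm tail}$ have norm at most $(r+1)\kappa/\sqrt m$.*
4. *$\|Q_k\|_2\le\kappa\sqrt{p/q}$ for odd $k$, and $\|Q_k\|_2\le\kappa$ for even $k$. If the marginals are multiples of the identity, these bounds hold without the factor $\kappa$.*

*Proof:* Since $\operatorname{tr}\Sigma_0=\langle\Sigma_0,I_p\otimes I_q\rangle\le\sqrt{pq}$, assumption (2) gives $\|\Sigma_0\|_2\le\kappa/\sqrt{pq}$. Part 1 follows, using $r\rho^2\le\|\Sigma_0\|_F^2$.

The claims about parallel flattenings hold by definition. For the twisted one, take $p\times q$ matrices of unit Frobenius norm with singular value decompositions $\sum_a\lambda_au_av_a^T$ and $\sum_b\mu_b\tilde u_b\tilde v_b^T$. By the Cauchy–Schwarz inequality, the square of the twisted bilinear form is
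$$\Big(\sum_{a,b}\lambda_a\mu_b\,\mathbb E(u_a^TX\tilde v_b)(\tilde u_b^TXv_a)\Big)^2\le\sum_{a,b}\lambda_a\mu_b\,\mathbb E(u_a^TX\tilde v_b)^2\cdot\sum_{a,b}\lambda_a\mu_b\,\mathbb E(\tilde u_b^TXv_a)^2.$$
The first factor is $\langle\Sigma_0,(\sum\lambda_au_au_a^T)\otimes(\sum\mu_b\tilde v_b\tilde v_b^T)\rangle\le\sigma_1=1$, and likewise for the second. This proves part 2.

For unit vectors $u,u'$ we have $|\langle\Sigma_0,uu'^T\otimes V\rangle|\le\|\Sigma_0\|_2\|V\|_*$. Together with the symmetric bound, this gives
$$\|\mathbb EXVX^T\|_2\le\kappa\|V\|_F/\sqrt p,\qquad\|\mathbb EX^TUX\|_2\le\kappa\|U\|_F/\sqrt q. \tag{5}$$
Taking $V=B_\gamma$ shows that $\|\sigma_\gamma A_\gamma\otimes B_\gamma\|_2\le\kappa/\sqrt m$. This proves part 3 for the split $(ij|i'j')$.

The Gram matrix of a one-against-three flattening of $\Sigma_0$ is a partial trace of $\Sigma_0^2$. Its norm is at most $\max(p,q)\|\Sigma_0\|_2^2\le\kappa^2/m$. The tensor $\Sigma_{\rm tail}$ is obtained from $\Sigma_0$ by an orthogonal projection acting on $(j,j')$, and also by one acting on $(i,i')$. Its one-against-three flattenings are therefore no larger.

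Finally, $\|Q_k\|_F\le\sqrt p$ for all $k$, so (5) gives part 4. If the marginals are $c_1I_p$ and $c_2I_q$, then $pc_1=qc_2\le\sqrt{pq}$. In that case $Q_{2j}=(c_1c_2)^jI$ and $Q_{2j+1}=c_2(c_1c_2)^jI$, which gives the last claim. ∎

## Appendix B: Lemma 2

We now bound the tensor contractions that arise from Wick's formula.

A *frame* is a disjoint union of one or two cycles. Its vertices are called *sites*, and each edge carries a summation index. Exactly two sites on each cycle are *fixed*. Each fixed site carries a matrix of Frobenius norm at most 1, indexed by its two edges.

A *pairing* $\pi$ is a perfect matching of the remaining sites in which no two adjacent sites are matched. Each pair carries a tensor indexed by its four edges, with $(i,j)$ at one site and $(i',j')$ at the other. Summing the product of all matrices and tensors over all indices gives $\operatorname{val}(\pi)$.

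Merging matched sites produces a loopless multigraph $G_\pi$. A pair is *straight* if its four edges split into two couples, each consisting of one edge from each site, such that the two edges of a couple lead to the same vertex of $G_\pi$. Otherwise the pair is *bent*. Let $\beta(\pi)$ be the number of bent pairs.

A *ribbon* is a sequence of distinct pairs $\{a_j,a_j'\}$, $1\le j\le J$, such that $(a_j)$ and $(a_j')$ are paths in the frame. For $1<j<J$, the *transfer norm* at $j$ is the norm of the flattening that separates the two edges toward $j-1$ from the two edges toward $j+1$.

**Lemma 2** (Bound on Pairings). *Let a frame have at most $\Lambda$ sites.*

1. *At most $\Lambda^{C(\beta+1)}$ pairings have $\beta$ bent pairs.*
2. *Suppose each tensor of $\pi$ has Frobenius norm at most $\Lambda$ and short flattenings of norm at most $\Lambda/\sqrt m$. Suppose that on each ribbon at most four transfer norms exceed 1. Then*
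$$|\operatorname{val}(\pi)|\le\Lambda^{C(\beta(\pi)+1)}\,m^{-\beta(\pi)/40}.$$

*Proof:* Let $\mathcal S_0$ be the set of fixed and bent vertices of $G_\pi$. Let $\mathcal S$ consist of these vertices and their neighbors, so that $|\mathcal S|\le5(\beta+4)$. Every component of $G_\pi$ contains a fixed site, which excludes quadruple edges. Each straight pair therefore has exactly two neighbors. It is joined to each by two edges, one from each of its own sites.

1) *Counting.* We show that $\mathcal S$ determines $\pi$. Start with $\mathcal S$ as the set of known vertices. We maintain the property that every known straight pair has a known neighbor.

If some vertex is still unknown, then some known vertex $v$ has an edge to a site that is not yet covered. This $v$ is not in $\mathcal S_0$, so it is straight, and one of its neighbors is known. Its other two edges lead to a single unknown vertex $w$. Since $w$ is straight, these edges end at the two different sites of $w$, which identifies $w$. Repeating this step recovers $\pi$. There are at most $\Lambda^{10(\beta+4)}$ choices for $\mathcal S$.

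2) *Size.* Order the vertices of $G_\pi$. View each tensor as a linear map from its edges toward earlier vertices to its edges toward later vertices. Tensor each map with the identity on the edges that bypass it. The composition of these maps is $\operatorname{val}(\pi)$. Thus $|\operatorname{val}(\pi)|$ is at most the product of the norms of the corresponding flattenings.

The vertices outside $\mathcal S$ form disjoint chains, since a closed chain would be a component without a fixed site. Each chain is a ribbon and sends four edges to $\mathcal S$. Hence there are at most $|\mathcal S|$ chains. Place the chains first, each in its natural order. On each chain all factors are at most 1, except for the two ends and at most four other vertices, whose factors are at most $\Lambda$.

Place $\mathcal S$ last, in uniformly random order. Each of its vertices contributes at most $\Lambda$. A bent pair $v$ has a neighbor $u$ to which it is joined by one edge, by three edges, or by exactly the two edges of one of its sites. If $u$ is the only neighbor preceding $v$, the flattening at $v$ is short. All $d\le4$ neighbors of $v$ lie in $\mathcal S$, so this has probability $1/(d(d+1))\ge1/20$. Some order therefore produces at least $\beta/20$ short flattenings, and
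$$|\operatorname{val}(\pi)|\le\Lambda^{7|\mathcal S|}m^{-\beta/40}.\qquad∎$$

## Appendix C: Lemma 3

Define $\mathcal Y:\mathcal H\to\mathcal H$ by
$$\mathcal Y\operatorname{diag}(U,V)=\sum_{\gamma\le r}\sigma_\gamma\operatorname{diag}\big(\langle B_\gamma,V\rangle A_\gamma,\ \langle A_\gamma,U\rangle B_\gamma\big).$$
This is the part of the map $H\mapsto\mathbb EW_tHW_t$ that comes from $\Sigma_{\rm top}$. Write
$$\mathcal B=\mathcal L+\mathcal N,$$
where $(\mathcal Lx)_t=\mathcal Y(\mathcal Jx)_t$ in Version I, and $\mathcal L=\iota\mathcal Y\iota^T$ in Version II. Let $\mathcal K_0$ be the range of $\mathcal L$. The following facts are immediate from the definitions.

- $\mathcal L$ is self-adjoint. For $\gamma\le r$ it has eigenvalues $\pm\sigma_\gamma$ with eigenvectors $\iota\operatorname{diag}(A_\gamma,\pm B_\gamma)$. Its other eigenvalues have modulus at most $1/\nu\le\rho$.
- $\dim\mathcal K_0\le2rn$. Every nonzero block of an element of $\mathcal K_0$ lies in the span of $A_1,\dots,A_r$ or of $B_1,\dots,B_r$.
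- $\mathcal J$ maps $\mathcal K_0$ into itself with norm at most 1, and $\mathcal J\mathcal N=\mathcal N^T\mathcal J$.

Let $F_k(y)$ denote the $p\times p$ block of $\iota^T\mathcal N^ky$.

**Lemma 3** (Moments of the Noise Operator). *Let $\Lambda\ge\max(4\ell+4,\,2\kappa^3n^2)$ and $m\ge\Lambda^{C_1}$, where $C_1$ is a large absolute constant. For $1\le k,k'\le\ell$ the following hold.*

(a) *$\mathbb E\|\mathcal N^k\|_2^2\le(pq)^C\rho^{2k}$.*

(b) *$\mathbb E\langle x,\mathcal N^ky\rangle^2\le m^{-1/50}\rho^{2k}$ for unit vectors $x\in\mathcal K_0+\iota\mathcal H$ and $y\in\mathcal K_0$.*

(c) *Suppose $p\le\Lambda q$. Then $\mathbb E\|F_k(y)\|_F^2\le\Lambda^C\rho^{2k}$ for unit $y\in\mathcal K_0$. For $y_0=\iota\operatorname{diag}(A_\gamma,B_\gamma)$ with $\gamma\le r$,*
$$\big|\mathbb E\langle F_k(y_0),F_{k'}(y_0)\rangle\big|\le\rho^{k+k'}\big(\mathbf 1_{k=k'}\|Q_k\|_2^2+m^{-1/50}\big).$$

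*Proof:* 1) *Expansion in words.* A word $(t_1,\dots,t_k)\in\{1,\dots,n\}^k$ is *admissible* in Version I if consecutive labels differ. In Version II all words are admissible.

Split the unit vectors $x$ and $y$ into blocks whose sides have length $p$ or $q$. At the cost of a factor $n^C$, we may assume that each has a single nonzero block, $U$ and $V$ respectively. Then $\langle x,\mathcal N^ky\rangle$ is $\nu^{-k}$ times a sum, over a set of admissible words, of corrected versions of
$$\operatorname{tr}\big(U^T\,W_{t_1}\cdots W_{t_k}\,V\,W_{t_k}\cdots W_{t_1}\big). \tag{6}$$
Each letter $W_t$ acts as $X_t$ or $X_t^T$ according to its position. The two letters with subscript $t_j$ form the $j$th *step*.

The corrected version is a sum over all families of disjoint pairs of letters, of the following two kinds:

- The two letters of a step are replaced by the tensor $-\Sigma_{\rm top}$. This comes from subtracting $\mathcal L$.
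- In Version II only, two adjacent letters $W_sW_t$ are replaced by $-\delta_{st}M=-\mathbb EW_sW_t$. This comes from passing through a nonzero block index in $T_sT_t$.

In Version II there is also a boundary effect, which occurs only in (a). A nonzero block index of $x$ deletes a letter next to $U$. A nonzero block index of $y$ replaces a letter next to $V$ by $-M$. We absorb $M$ into $V$ at the cost of a factor $\|M\|_2\le\kappa\sqrt{pq}$, using (5).

2) *Wick's formula.* A product of two traces (6) defines a frame whose fixed sites are the copies of $U$ and $V$. Take expectations and collect terms according to the complete matching formed by the replaced pairs and the Wick pairs.

A pair of adjacent letters contributes zero, by independence in Version I and by cancellation in Version II. A pair consisting of the two letters of one step is called a *rung*, and contributes $\Sigma_0-\Sigma_{\rm top}=\Sigma_{\rm tail}$. Any other pair contributes $\Sigma_0$ if its labels agree, and zero otherwise. We define $\operatorname{val}(\pi)$ by placing $\Sigma_{\rm tail}/\rho$ on rungs and $\Sigma_0$ on the other pairs.

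3) *Counting labels.* Let the two words have lengths $k$ and $k'$, and let $\pi$ have $g$ rungs. The pairing links the steps into classes on which the label must be constant. Each rung is a class by itself. At most four steps have lost both letters through the boundary effect, and every other class contains at least two steps. The number of classes is thus
$$c\le(k+k'+g)/2+2.$$

Read each word from left to right. Except at the start of a word, a newly encountered class has at most $\nu$ possible labels. Hence there are at most $4\nu^c$ labelings. The total contribution of $\pi$ has modulus at most
$$\nu^{-k-k'}\cdot4\nu^c\cdot\rho^g\,|\operatorname{val}(\pi)|\le4n^2\rho^{k+k'}|\operatorname{val}(\pi)|. \tag{7}$$

4) *Hypotheses of Lemma 2.* Lemma 1 gives the required Frobenius and short norms. A transfer flattening is parallel or twisted. Its norm can therefore exceed 1 only at a rung where it is twisted.

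There is a reflection $\tau$ of the cycles such that every rung has the form $\{a,\tau a\}$, and $\tau$ maps the row index edge of $a$ to that of $\tau a$. On a ribbon containing a rung, the paths $(a_j)$ and $(\tau a_j')$ lie on the same cycle. If they run in the same direction, the transfer flattening at each rung is parallel. If they run in opposite directions, then $a_j=\tau a_j'$ for at most two values of $j$.

Thus Lemma 2 applies. For large $C_1$, summing a geometric series gives
$$\sum_\pi|\operatorname{val}(\pi)|\le\Lambda^C,\qquad\sum_{\pi:\ \beta(\pi)\ge1}|\operatorname{val}(\pi)|\le\Lambda^Cm^{-1/40}. \tag{8}$$

5) *Proof of (a) and (b).* For (a), combine (7) with the first bound in (8), and sum over coordinate vectors $x,y$.

In (b), $V$ lies in the span of the top factors. If its two neighbors form a rung, the value is zero, because $\Sigma_{\rm tail}$ annihilates $V$. Otherwise some pair is joined to $V$ by exactly one edge, and is therefore bent. The second bound in (8) proves (b).

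6) *Proof of (c).* The inner product $\operatorname{tr}F_kF_{k'}^T$ gives a single cycle with two fixed sites, $V$ and $V'^T$. Steps 2 and 3 apply with one change: adjacent letters can now be matched across the two edges where $F_k$ meets $F_{k'}^T$.

At each of these edges, take the maximal nested family of pairs matching the $i$th letter on one side to the $i$th letter on the other, for $i=1,\dots,j$. Call the two depths $j_1,j_2\le\min(k,k')$. Contracting these families leaves a shorter cycle with $Q_{j_1}$ and $Q_{j_2}$ inserted on two edges. By maximality, no adjacent sites are now matched.

By Lemma 1, the inserted matrices have norm at most $\Lambda^2$. Factor out their norms and absorb each into a neighboring tensor. This increases no flattening norm. The rungs of the shorter cycle are symmetric under the reflection about $V$ or the reflection about $V'^T$. The argument of step 4 gives at most two exceptional transfer norms per ribbon for each reflection. Hence (8) still holds, after summing over the at most $\Lambda^2$ values of $(j_1,j_2)$. With (7), this proves the first claim of (c).

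For the second claim, assume $k\ge k'$. Unless $j_1=j_2=k=k'$, a letter next to $V$ survives the contraction. As in step 5, either the value is zero or the pair containing that letter is bent. These terms contribute at most $m^{-1/50}\rho^{k+k'}$.

The one remaining pairing forces the two words to be equal. It contributes $\operatorname{tr}(VQ_kV^TQ_k)$ with $V\in\{A_\gamma,B_\gamma\}$, which has modulus at most $\|Q_k\|_2^2$. Now $F_k(y_0)$ is the uniform average over all admissible words, and there are at least $\nu^k$ of them. This pairing therefore contributes at most $\rho^{2k}\|Q_k\|_2^2$ in total. ∎

## Appendix D: Proof of Theorem 1

Let $C_2\ge1$ be an absolute constant with $2C_2\ge C+2$, where $C$ is the exponent in Lemma 3(a). Set
$$\ell=\lceil16C_2\epsilon^{-1}\log(pq)\rceil,\qquad\Lambda=\max(4\ell+4,2\kappa^3n^2),\qquad\eta=m^{-1/400}.$$
By taking $C_0$ large, we may assume that $m$ exceeds any prescribed absolute power of $\Lambda$.

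Let $\mathcal P$ be the orthogonal projection onto $\mathcal K_0$. Let $\mathcal G$ be the event that
$$\|\mathcal N^k\|_2\le(pq)^{C_2}\rho^k\quad\text{and}\quad\|\mathcal P\mathcal N^k\mathcal P\|_2\le m^{-1/200}\rho^k\qquad(1\le k\le\ell). \tag{9}$$
By Lemma 3 and Markov's inequality, its complement has probability at most
$$\ell(pq)^{-2}+\ell(2rn)^2m^{-1/100}\le m^{-1/200}.$$
We work on $\mathcal G$. Submultiplicativity gives
$$\|\mathcal N^k\|_2\le(pq)^{2C_2k/\ell}\rho^k\le e^{\epsilon k/8}\rho^k\qquad(k>\ell). \tag{10}$$

Put $\rho'=e^{\epsilon/4}\rho$. For $|z|\ge\rho'$, the operator $z-\mathcal N$ is invertible, and
$$\sum_{k>\ell}|z|^{-k}\|\mathcal N^k\|_2\le(8/\epsilon)e^{-\epsilon\ell/8}\le1/m. \tag{11}$$
Hence $E(z)=\sum_{k\ge1}z^{-k}\mathcal P\mathcal N^k\mathcal P$ is analytic there, with $\|E(z)\|_2\le\eta$. For $s\in[0,1]$ define
$$f_s(z)=\det\nolimits_{\mathcal K_0}\big(I-z^{-1}\mathcal L(I+sE(z))\big).$$
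Since $\mathcal L=\mathcal P\mathcal L\mathcal P$, we have $\det(z-\mathcal B)=\det(z-\mathcal N)f_1(z)$.

The operator $\mathcal L$ is self-adjoint with norm 1. Therefore every zero of $f_s$ in $|z|\ge\rho'$ lies within $\eta$ of an eigenvalue of $\mathcal L$. As $\rho'-\rho>\eta$, that eigenvalue is $\pm\sigma_\gamma$ for some $\gamma\le r$.

Take any radius $R\ge\rho'$ at distance more than $\eta$ from $\sigma_1,\dots,\sigma_r$. No $f_s$ vanishes on $|z|=R$, and $f_s(\infty)=1$. By the argument principle, $f_0$ and $f_1$ have the same number of zeros in $|z|>R$. That is,
$$\#\{\gamma:\hat\sigma_\gamma>R\}=\#\{\gamma:\sigma_\gamma>R\}.$$

The excluded radii have total length at most $2r\eta$. The two counts differ at every $R$ strictly between $\max(\hat\sigma_\gamma,\rho')$ and $\max(\sigma_\gamma,\rho')$. Consequently,
$$|\max(\hat\sigma_\gamma,\rho')-\max(\sigma_\gamma,\rho')|\le2r\eta. \tag{12}$$
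Both $2r\eta$ and $\rho'-\rho$ are at most $\epsilon\rho/2$, which completes the proof. ∎

## Appendix E: Proof of Theorem 2

Fix $\epsilon\in(0,1/4]$ with $e^\epsilon\xi<1$, and use the notation of Appendix D. In the fixed sample regime, $\Lambda=m^{o(1)}$ and $\dim\mathcal K_0$ is bounded. We work on $\mathcal G$ and take $m$ large.

1) *The eigenvector.* By (12) and the separation assumption, exactly one pair $\pm z$ of eigenvalues has modulus near $\sigma_\gamma$. We may take $|z-\sigma_\gamma|\le\eta$. The spectrum is closed under complex conjugation, so $z$ is real and simple, and $z=\hat\sigma_\gamma$.

Let $x$ be a real eigenvector and put $y=\mathcal Lx/z\in\mathcal K_0$. From $(z-\mathcal N)x=zy$ we obtain
$$x=\sum_{k\ge0}z^{-k}\mathcal N^ky,\qquad(z-\mathcal L)y=\mathcal LE(z)y. \tag{13}$$
In particular $y\ne0$. Scale $x$ so that $\|y\|=\sqrt2$. The second identity and the separation assumption show that, for one choice of sign,
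$$\|y-y_0\|=O(\eta),\qquad y_0=\iota\operatorname{diag}(A_\gamma,B_\gamma).$$

Using $\mathcal N^T\mathcal J=\mathcal J\mathcal N$ and $\mathcal Jy\in\mathcal K_0$, together with (9) and (10), we find
$$\langle x,\mathcal Jx\rangle=\sum_{k\ge0}(k+1)z^{-k}\langle\mathcal Jy,\mathcal N^ky\rangle=\langle\mathcal Jy_0,y_0\rangle+o(1)=2+o(1).$$
This scaling thus agrees with that of Section III up to a factor $1+o(1)$, which does not affect the claims.

2) *Linear functionals.* Let $H\in\mathcal H$ be a deterministic unit vector. By (11) and (13),
$$|\langle\iota H,x-y\rangle|\le\sqrt2\sum_{k=1}^\ell\rho^{-k}\|\mathcal P(\mathcal N^k)^T\iota H\|+\sqrt2/m.$$
By Lemma 3(b), the right side has expectation $O(\ell m^{-1/100})=o(1)$. Since $\|y-y_0\|\to0$, part 1 follows.

3) *Overlap.* For $k\le\ell$ we have $z^{-k}=\sigma_\gamma^{-k}(1+O(\ell\eta))$. Apply the first bound of Lemma 3(c) to an orthonormal basis of $\mathcal K_0$. Since $\Lambda^C\eta\to0$, (11) and (13) give, in Frobenius norm,
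$$\hat A_\gamma=A_\gamma+S+o_P(1),\qquad S=\sum_{k=1}^\ell\sigma_\gamma^{-k}F_k(y_0).$$
The second bound of Lemma 3(c) and part 4 of Lemma 1 yield
$$\mathbb E\|S\|_F^2\le\sum_{k=1}^\ell(\rho/\sigma_\gamma)^{2k}\|Q_k\|_2^2+\ell^2m^{-1/50}\le\kappa^2\frac{\alpha\xi+\xi^2}{1-\xi^2}+o(1).$$
The factor $\kappa^2$ is absent when the marginals are multiples of the identity.

Part 1 gives $\langle S,A_\gamma\rangle=o_P(1)$. Hence
$$\cos^2(\hat A_\gamma,A_\gamma)=(1+\|S\|_F^2)^{-1}+o_P(1).$$
Both quantities are bounded, so (3) follows from Jensen's inequality. Transposing the observations gives the claim for $\hat B_\gamma$. ∎

## Appendix F: Proof of Theorem 3

Let $L_{A,B}$ be the likelihood ratio of the sample under (4) with respect to $\mathbb P_0$. Let $(A',B')$ be an independent copy of $(A,B)$. Since $\theta<1$, Gaussian integration gives
$$\mathbb E_0L_{A,B}L_{A',B'}=\det(I-\theta^2AA'\otimes BB')^{-n/2}=\exp\Big(\frac n2\sum_{k\ge1}\frac{\theta^{2k}}k\operatorname{tr}[(AA')^k]\operatorname{tr}[(BB')^k]\Big).$$
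Define
$$a_k=\tfrac12\operatorname{tr}[(AA')^k],\qquad b_k=\tfrac12\operatorname{tr}[(BB')^k],\qquad w_k=n\theta^{2k},\qquad\Psi(a)=\sum_{k\ge1}\frac{w_k}ka_k^2.$$
As $2a_kb_k\le a_k^2+b_k^2$, we obtain
$$\mathbb E_0L_{A,B}L_{A',B'}\le e^{\Psi(a)}e^{\Psi(b)}, \tag{14}$$
and the two factors are independent.

We use the following classical fact [25]. The principal angles $\vartheta_1,\dots,\vartheta_h$ between two independent uniformly distributed $h$-dimensional subspaces of $\mathbb R^{2h}$ have density proportional to $\prod_{i<j}|\cos^2\vartheta_i-\cos^2\vartheta_j|$ on $[0,\pi/2]^h$.

The product of the reflections in these subspaces rotates $h$ orthogonal planes through the angles $\phi_j=2\vartheta_j$. Thus $a_k=\sum_j\cos k\phi_j$, where $\phi$ has the law in Lemma 4 of Appendix G. That lemma bounds $\mathbb E(1+a_1^2)e^{\Psi(a)}$ uniformly in $p$. The same holds for $b$, uniformly in $q$.

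By (14), the mixture likelihood ratio $L=\mathbb E_{A,B}L_{A,B}$ has bounded second moment under $\mathbb P_0$. Part 1 follows from the Cauchy–Schwarz inequality.

For part 2, we may assume $\|\hat A\|_F\le1$ and bound $\mathbb E_1\langle\hat A,A\rangle^2$. Again by the Cauchy–Schwarz inequality and (14),
$$\begin{aligned}\mathbb E_1\langle\hat A,A\rangle^2&=\mathbb E_0\big\langle\hat A\otimes\hat A,\ \mathbb E_{A,B}[L_{A,B}\,A\otimes A]\big\rangle\\&\le\Big(\mathbb E\big[\langle A,A'\rangle^2\,\mathbb E_0L_{A,B}L_{A',B'}\big]\Big)^{1/2}\le\Big(4\,\mathbb E\big[a_1^2e^{\Psi(a)}\big]\,\mathbb Ee^{\Psi(b)}\Big)^{1/2}.\end{aligned}$$
The right side is bounded, and $\|A\|_F^2\ge p/2$. The proof for $B$ is the same. ∎

## Appendix G: Lemma 4

**Lemma 4** (Exponential Moment for Principal Angles). *Let $\phi\in[0,\pi]^h$ have density proportional to $\Delta(\phi)=\prod_{i<j}|2\cos\phi_i-2\cos\phi_j|$. Let $a_k=\sum_j\cos k\phi_j$ and $\Psi=\sum_{k\ge1}w_ka_k^2/k$, where $w_k=n\theta^{2k}$ and $w_1<1$. Then $\sup_h\mathbb E(1+a_1^2)e^\Psi<\infty$.*

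*Proof:* In this proof, constants may depend on $n$ and $\theta$. Since $|a_k|\le h$, we may assume that $h$ is large. For $s\in[0,1]$, let $\mathbb E_s$ denote expectation under the density proportional to $\Delta e^{s\Psi}$. It suffices to show that
$$\mu:=\sup_{k\ge1}k^{-8}\,\mathbb E_sa_k^2\le C \tag{15}$$
uniformly in $s$ and $h$. Indeed, (15) bounds $\log\mathbb Ee^\Psi=\int_0^1\mathbb E_s\Psi\,ds$. At $s=1$ it also bounds $\mathbb E[a_1^2e^\Psi]/\mathbb Ee^\Psi$.

1) *A rough bound.* Let $u=e^{-1/h}$ and $D=\sum_{k\geq1}u^ka_k^2/k$. We have
$$|2\cos\phi-2\cos\psi|=|1-e^{i(\phi-\psi)}|\,|1-e^{i(\phi+\psi)}|,\qquad|1-e^{ix}|\le u^{-1/2}|1-ue^{ix}|.$$
Expanding the logarithms gives
$$\log\Delta\le\frac h2-\sum_{k\geq1}\frac{u^k}k(a_k^2-h)\le Ch\log h-D.$$

Under the uniform distribution on $[0,\pi]^h$, $\log\Delta$ has mean zero. By Jensen's inequality, $\Delta e^{s\Psi}$ has mean at least 1. For large $h$ we have $w_k\le\frac{1+w_1}2u^k$ for all $k$. The tilted density with respect to the uniform distribution is therefore at most $\exp(Ch\log h-\frac{1-w_1}2D)$.

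It follows that $D\le Ch\log h$ outside an event of probability $e^{-h}$. Whenever this bound holds,
$$|a_k|\le\zeta h\sqrt k\quad\text{for all }k\ge1,\qquad\zeta=C\sqrt{(\log h)/h}. \tag{16}$$
For $k\le h$ this follows from the bound on $D$, and for $k>h$ from $|a_k|\le h$.

2) *Integration by parts.* The following identity is checked by multiplying out and telescoping:
$$\frac{\sin k\psi\sin\psi-\sin k\phi\sin\phi}{\cos\phi-\cos\psi}=\cos k\phi+\cos k\psi+2\sum_{l=1}^{k-1}\cos l\phi\,\cos(k-l)\psi.$$
Summing it over pairs $i<j$ gives
$$\sum_j\sin k\phi_j\,\partial_j\log\Delta=ha_k+\sum_{l=1}^{k-1}a_la_{k-l}-d_k,$$
where the diagonal correction satisfies $|d_k|\le kh$. With $a_0=h$, direct differentiation gives
$$\sum_j\sin k\phi_j\,\partial_j\Psi=-\sum_{l\ge1}w_la_l(a_{|k-l|}-a_{k+l}).$$

The vector field with components $\Delta e^{s\Psi}a_k\sin k\phi_j$ is Lipschitz, and its normal component vanishes on the boundary of the cube. Its divergence thus integrates to zero:
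$$0=\mathbb E_s\Big[ka_k^2-k\sum_j\sin^2k\phi_j+h(1-sw_k)a_k^2-a_kd_k+a_kH_k\Big],$$
where
$$H_k=\sum_{l=1}^{k-1}a_la_{k-l}-s\sum_{l\ge1,\ l\ne k}w_la_la_{|k-l|}+s\sum_{l\ge1}w_la_la_{k+l}.$$
Consequently,
$$(1-w_1)\,\mathbb E_sa_k^2\le k+k\,\mathbb E_s|a_k|+h^{-1}\mathbb E_s|a_kH_k|. \tag{17}$$

3) *Closing the estimate.* For $k>h^{1/4}$ we have $k^{-8}\mathbb E_sa_k^2\le1$. Now let $k\le h^{1/4}$. In each term of $a_kH_k$, bound the last factor by (16), and use $\mathbb E_s|a_ka_l|\le\mu k^4l^4$ for the other two. On the exceptional event use $|a_l|\le h$. This gives
$$h^{-1}\mathbb E_s|a_kH_k|\le C\zeta k^{3/2}\mu k^8+Ckh^2e^{-h}\le o(1)\,\mu k^8+1,$$
since $\zeta h^{3/8}\to0$. Dividing (17) by $k^8$, we conclude that
$$\mu\le\max\Big\{1,\ \frac{2+\sqrt\mu+o(1)\,\mu}{1-w_1}\Big\}.$$
As $\mu\le h^2$ is finite, (15) follows. ∎
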